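\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mL}{\mathcal L}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for the Inertial\\
Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hien, Phan and Gillis introduced iADMM, an inertial alternating direction method of multipliers for nonconvex nonsmooth problems with linear constraints. We give a short, self-contained proof of its subsequential and global convergence. The proof applies the Kurdyka-{\L}ojasiewicz (K{\L}) desingularizing function to the tail sums of the squared steps, and so needs no auxiliary Lyapunov function. It yields global convergence for every relaxation parameter in $(0,2)$, and also with extrapolation in the smooth block, a case left open by those authors. We assume the K{\L} property either for the objective restricted to the feasible set or for the augmented Lagrangian; the latter follows from the property used in the original proof. An example shows that assuming it for the unconstrained objective, as the original statement literally does, is not enough.
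\end{abstract}

\section{Introduction}

The subject of this paper is the linearly constrained problem
\begin{equation}\label{model}
\min_{x,y}\; F(x)+h(y)\quad\text{subject to}\quad \mA x+\mB y=b,
\qquad F(x)=f(x)+\sum_{i=1}^s g_i(x_i).
\end{equation}
The variables $x=(x_1,\dots,x_s)$ and $y$ lie in Euclidean spaces, and the maps $\mA x=\sum_i\mA_ix_i$ and $\mB$ are linear. The function $f$ is real valued, each $g_i$ is proper and lower semicontinuous, and $h$ is differentiable. None of them has to be convex.

\paragraph{Notation.} We write $\partial$ for the limiting subdifferential (Appendix~\ref{app:pre}), $\mB^*$ for the adjoint of $\mB$, and $\mathcal I$ for the identity. The vector $(t,x_{\ne i})$ is $x$ with block $i$ replaced by $t$. For any sequence, $\Delta v^k=v^k-v^{k-1}$. Constants hidden in $O(\cdot)$ do not depend on $k$. The objective restricted to the feasible set is denoted by $\Phi$: it equals $F(x)+h(y)$ if $\mA x+\mB y=b$, and $+\infty$ otherwise.

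\subsection{Motivation and related works}

Given $\beta>0$, associate with \eqref{model} the augmented Lagrangian
\[
\mL(z)=F(x)+h(y)+\langle\omega,r\rangle+\frac\beta2\|r\|^2,
\qquad z=(x,y,\omega),\quad r=\mA x+\mB y-b.
\]
The method iADMM of Hien, Phan and Gillis~\cite{HPG} updates each primal block by a majorization-minimization step with extrapolation, and then updates $\omega$ with stepsize $\alpha\beta$. Its limit points are critical points of $\mL$ \cite[Theorem~1]{HPG}. The main result of that paper \cite[Theorem~2]{HPG} is that a bounded sequence of iterates converges under a K{\L} hypothesis, provided that $\alpha=1$ and $y$ is not extrapolated.

Such results are usually proved by the method of \cite{AB,ABS,BST}, which calls for a function that decreases at every iteration. For the classical ADMM, $\mL$ can serve \cite{LP15,WYZ}. With inertia or relaxation, one doubles the variables and uses an auxiliary function
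\begin{equation}\label{aux}
\bar\mL(z,\tilde z)=\mL(z)+Q(z-\tilde z),\qquad Q\text{ a quadratic form};
\end{equation}
see \cite{iPiano} for inertial forward-backward splitting and \cite{BN} for relaxed ADMM. One then checks that $\bar\mL$ decreases, is bounded below along the iterates, has small subgradients, and has the K{\L} property. The last property can be assumed, as in \cite{BN}, or obtained from a transfer theorem such as \cite[Theorem~3.6]{LP18} or \cite[Proposition~3.7]{JLL}.

The proof in \cite{HPG} follows this plan. It imports block descent inequalities from \cite{Titan}, proves the lower bound by two separate arguments, and refers to \cite{BST} for the final step. The later extension to nonlinear constraints \cite{HP} keeps the plan and the restriction to a unit relaxation parameter. We know of no shorter treatment of iADMM.

Two other works are close to ours. For parabolic equations, Feireisl and Simondon \cite{FS} derive the integrability of a velocity from a power-type bound on the tail integrals of its square. Proposition~\ref{prop:KL} below is a discrete form of this idea, with a general desingularizing function. For two-block ADMM without inertia, Lin, Yang, Chen and Ma \cite[Theorem~3.4]{LYCM} assume a K{\L} exponent for the constrained objective at a single limit point. Hypothesis~(a) of our Theorem~\ref{thm:global} is of the same kind.

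\subsection{Contribution and Organization}

We do not construct a decreasing function. If $d_k$ measures the last two steps, then the tail $T_k$ of the series $\sum_j d_j^2$ decreases automatically, by exactly $d_k^2$. The descent estimate bounds a multiple of $T_k$ by the gap in $\mL$ plus $O(d_k^2)$. When the gap dominates, the K{\L} inequality applies to the tail. Otherwise $T_k=O(d_k^2)$, which is an inequality of the same type for the square root. In both cases
\[
d_k\le\psi(T_k)-\psi(T_{k+1})
\]
for one concave function $\psi$, and the steps are summable.

This argument replaces the function \eqref{aux}, its subgradient estimate, the transfer and uniformization of the K{\L} property, and the appeal to an abstract convergence theorem. The lower bound arguments also disappear, because lower semicontinuity at a limit point suffices. The argument does not depend on where the $O(d_k^2)$ term comes from. It therefore covers every $\alpha\in(0,2)$ and extrapolation in $y$, which answers question~(ii) in \cite[Section~4]{HPG}.

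The other ingredients are known, and we prove them in full. They are the block inequalities of \cite{HPG}, which we derive together, the multiplier recursion of \cite{BN,HPG}, the passage to the limit in surrogate subproblems \cite{RHL,HPG}, and the trapping of the iterates near a limit point \cite{AMA,ABS}.

One qualification is needed. The hypothesis printed in \cite[Theorem~2]{HPG} is the K{\L} property of $F(x)+h(y)$, and the proof there infers from it, without justification, the K{\L} property of $\bar\mL$. \emph{If the hypothesis is read with the constraint ignored, the theorem is false.} We prove the theorem when the hypothesis is read on the feasible set, and also whenever the property of $\bar\mL$ used in \cite{HPG} holds.

Section~\ref{sec:framework} recalls the method and states the results. Section~\ref{sec:example} gives the counterexample to the literal reading, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

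\section{The inertial ADMM framework}\label{sec:framework}

Each assumption in this section is implied by the corresponding one in \cite{HPG}.

\begin{assumption}\label{as:problem}
(i) $\sigma_\mB:=\lambda_{\min}(\mB\mB^*)>0$.
(ii) $\nabla h$ is $L_h$-Lipschitz.
(iii) $\partial F(x)=\partial_{x_1}F(x)\times\dots\times\partial_{x_s}F(x)$.
\end{assumption}

\subsection{Description of iADMM}

The method uses a real-valued surrogate $u_i$ of $f$ for each block.

\begin{assumption}\label{as:surrogate}
Each $u_i$ is continuous. For each $x$, the error $e_i(t,x):=u_i(t,x)-f(t,x_{\ne i})$ is nonnegative, vanishes at $t=x_i$, and is $o(\|t-x_i\|)$ as $t\to x_i$.
\end{assumption}

In particular, $f(x)=u_i(x_i,x)$ is continuous, so $\mL$ is lower semicontinuous.

Start from $x^0=x^{-1}$, $y^0=y^{-1}$ and $\omega^0$. For $k\ge0$, put
\begin{gather*}
\bar x_i^k=x_i^k+\zeta_i^k\Delta x_i^k,\qquad \hat y^k=y^k+\delta_k\Delta y^k,\\
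x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_s^k),\qquad
\bar x^{k,i-1}=(\bar x_i^k,x^{k,i-1}_{\ne i}).
\end{gather*}
Iteration $k$ performs \eqref{xup} for $i=1,\dots,s$, followed by \eqref{yup} and \eqref{wup}:
\begin{align}
x_i^{k+1}&\in\argmin_t\Big\{u_i(t,x^{k,i-1})+g_i(t)+\frac{\kappa_i\beta}2\|t-\bar x_i^k\|^2\notag\\
&\hspace{6em}+\big\langle\mA_i^*\big(\omega^k+\beta(\mA\bar x^{k,i-1}+\mB y^k-b)\big),t\big\rangle\Big\},\label{xup}\\
y^{k+1}&\in\argmin_y\Big\{\langle\mB^*\omega^k+\nabla h(\hat y^k),y\rangle
+\frac\beta2\|\mA x^{k+1}+\mB y-b\|^2+\frac{L_h}2\|y-\hat y^k\|^2\Big\},\label{yup}\\
\omega^{k+1}&=\omega^k+\alpha\beta r^{k+1},\qquad r^{k+1}:=\mA x^{k+1}+\mB y^{k+1}-b.\label{wup}
\end{align}

\paragraph{Choosing parameters for iADMM.}
We keep the constants of \cite[Propositions~1 and~2]{HPG}. Let
\[
a_i=\|\mA_i^*\mA_i\|,\qquad m_i=\beta(\kappa_i-a_i),\qquad m_y=L_h+\beta\lambda_{\min}(\mB^*\mB).
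\]
For each block, one applicable row of the following table defines $(\eta_i,\gamma_i^k)$ or $(\eta_y,\gamma_y^k)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Block & Case & $\eta$ & $\gamma^k$\\
\midrule
$x_i$ & $u_i(\cdot,x)+g_i$ convex, $\kappa_i=a_i$ & $\beta\kappa_i/2$ & $\beta\kappa_i(\zeta_i^k)^2/2$\\
$y$ & $h$ convex & $L_h/2$ & $L_h\delta_k^2/2$\\
$x_i$ & general, $\kappa_i>a_i$ & $(1-\nu_i)m_i/2$ & $\big(\beta(\kappa_i+a_i)\zeta_i^k\big)^2/(2\nu_im_i)$\\
$y$ & general & $(1-\nu_y)m_y/2$ & $(2L_h\delta_k)^2/(2\nu_ym_y)$\\
\bottomrule
\end{tabular}
\end{center}
Here $\nu_i,\nu_y\in(0,1)$. For a block that is never extrapolated, one may take $\nu=0$ and $\gamma^k=0$. Let $\bar\delta_k=2$ if $y$ is never extrapolated, and $\bar\delta_k=4(1+\delta_k)^2$ otherwise. For $\alpha\in(0,2)$, set
\[
\rho=|1-\alpha|,\qquad \theta=\frac{3\alpha L_h^2}{\beta\sigma_\mB(1-\rho)^2},\qquad \mu=\eta_y-\theta .
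\]
We require $\eta_i>0$, $\mu>0$ and, for all $k\ge1$,
\begin{equation}\label{param}
\gamma_i^k\le C_x\eta_i,\qquad \theta\bar\delta_k+\gamma_y^k\le C_1\mu,\qquad 4\theta\delta_{k-1}^2\le C_2\mu,
\end{equation}
with nonnegative constants such that $C_x<1$ and $C_1+C_2<1$. This is condition (18) of \cite{HPG}. For $\alpha=1$ and $\delta_k\equiv0$, it is the parameter condition of \cite[Theorem~2]{HPG}. It forces the sequences $\zeta_i^k$ and $L_h\delta_k$ to be bounded.

\subsection{Convergence analysis}

Assumptions~\ref{as:problem} and~\ref{as:surrogate} and the above parameter conditions are in force from now on. Global convergence needs one more assumption.

\begin{assumption}\label{as:sub}
For every bounded set there is a constant $L$ such that, for all $i$ and all $x\in\dom F$ and $x'$ in that set,
\[
v\in\partial\big(u_i(\cdot,x')+g_i\big)(x_i)\quad\Longrightarrow\quad
\dist\big(v,\partial_{x_i}F(x)\big)\le L\|x-x'\|.
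\]
\end{assumption}

This follows from hypotheses (i) and (ii) of \cite[Theorem~2]{HPG}. Their sum rule for $u_i+g_i$ gives $v=v'+v''$ with $v'\in\partial_{x_i}u_i(x_i,x')$ and $v''\in\partial g_i(x_i)$. Their hypothesis (ii) gives $\xi\in\partial_{x_i}f(x)$ with $\|\xi-v'\|\le L\|x-x'\|$. Their sum rule for $f+g_i$ gives $\xi+v''\in\partial_{x_i}F(x)$.

Write $z^k=(x^k,y^k,\omega^k)$ and $\mL^k=\mL(z^k)$, which is finite for $k\ge1$. For $k\ge2$, let
\[
d_k=\big(\|\Delta z^k\|^2+\|\Delta z^{k-1}\|^2\big)^{1/2}.
\]
The first two propositions estimate the descent and the optimality residuals.

\begin{proposition}\label{prop:descent}
There are constants $c,C>0$ such that
\begin{equation}\label{descent}
\mL^N+c\sum_{j=k}^N d_j^2\le\mL^k+Cd_k^2\qquad\text{for all }N\ge k\ge2 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:residual}
We have $\|r^k\|+\|\nabla h(y^k)+\mB^*\omega^k\|=O(d_k)$. If $\{z^k\}$ is bounded and Assumption~\ref{as:sub} holds, then also $\dist(-\mA^*\omega^k,\partial F(x^k))=O(d_k)$.
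\end{proposition}

The third is the tail argument. It concerns arbitrary sequences and assumes no monotonicity.

\begin{proposition}\label{prop:KL}
Let $\phi$ have the K{\L} property at a limit point $p^*$ of a sequence $\{p^k\}$, and let $\phi(p^k)\to\phi(p^*)$. Suppose that numbers $d_k\ge0$ and $c,K>0$ satisfy, for all large $k$,
\[
\|\Delta p^k\|\le Kd_k,\qquad
\dist(0,\partial\phi(p^k))\le Kd_k,\qquad
c\sum_{j\ge k}d_j^2\le\phi(p^k)-\phi(p^*)+Kd_k^2 .
\]
Then $\sum_k d_k<\infty$.
\end{proposition}

\begin{theorem}[Subsequential convergence]\label{thm:sub}
If $z^*$ is a limit point of $\{z^k\}$, then $0\in\partial\mL(z^*)$ and $\mL^k\to\mL(z^*)$.
\end{theorem}

\begin{theorem}[Global convergence]\label{thm:global}
Let Assumption~\ref{as:sub} hold and let $\{z^k\}$ be bounded. Suppose that, for some limit point $z^*=(x^*,y^*,\omega^*)$,
\begin{itemize}
\item[(a)] $\Phi$ has the K{\L} property at $(x^*,y^*)$, or
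\item[(b)] $\mL$ has the K{\L} property at $z^*$.
\end{itemize}
Then $\sum_k\|\Delta z^k\|<\infty$, and $\{z^k\}$ converges to the critical point $z^*$ of $\mL$.
\end{theorem}

Neither theorem needs a lower bound on $F+h$, or the additional restriction on $\beta$ that \cite[(19)]{HPG} imposes when $y$ is extrapolated.

\begin{remark}
Any function of the form \eqref{aux} satisfies $\bar\mL(z,z)=\mL(z)$ and $\partial\bar\mL(z,z)=\partial\mL(z)\times\{0\}$. Hence its K{\L} property at $(z^*,z^*)$, on which the proof in \cite{HPG} relies, implies~(b). If $F+h$ is semialgebraic, or definable in an o-minimal structure, then so are $\Phi$ and $\mL$. Both (a) and (b) then hold, since proper lower semicontinuous definable functions have the K{\L} property \cite{BDLS,ABRS}.
\end{remark}

\section{A counterexample for the unconstrained K{\L} hypothesis}\label{sec:example}

We show that (a) cannot be replaced by the K{\L} property of $F(x)+h(y)$ on the whole space. Let $\Gamma(t)=(\sin\log t,\,t)$, and let $S\subset\R^2$ be the closure of $\Gamma((0,1])$. Take $s=1$, $x=(a,t)\in\R^2$, $y\in\R$, and
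\[
f=u_1=0,\qquad
g_1(a,t)=\begin{cases}t^4&\text{on }S,\\ +\infty&\text{elsewhere,}\end{cases}\qquad
h(y)=\arctan y,\qquad \mA=0,\quad\mB=1,\quad b=0.
\]
The function $F+h$ is bounded below. Each of its subgradients has last coordinate $1/(1+y^2)$, so it has the K{\L} property with a linear desingularizing function at each point. The conditions of \cite{HPG} on the surrogate hold trivially.

Use no extrapolation, and take $\alpha=L_h=1$, $\beta=6$ and $\kappa_1=1/3$. Then $\eta_1=1$, $\eta_y=7/2$, $\theta=1/2$ and $\mu=3$, so \eqref{param} holds with $C_x=C_1=1/2$ and $C_2=0$. Start from $x^0=\Gamma(1/2)$, $y^0=0$ and $\omega^0=-1$. Then $y^k=0$ and $\omega^k=-1$ for all $k$, and
\[
x^{k+1}\in\argmin_x\big\{g_1(x)+\|x-x^k\|^2\big\}.
\]
The points $x^k$ stay in the compact set $S$, so every printed hypothesis of \cite[Theorem~2]{HPG} is met.

Let $t_k$ be the second coordinate of $x^k$. Comparing $x^{k+1}$ with $x^k$ gives $t_{k+1}^4+(t_{k+1}-t_k)^2\le t_k^4$, whence
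\[
t_k(1-t_k)\le t_{k+1}\le t_k .
\]
Thus $0<t_k\le1/2$, $x^k=\Gamma(t_k)$, and $t_k$ decreases to some $t_*\ge0$. Optimality along the curve gives
\[
4t_{k+1}^3+2\langle\Delta x^{k+1},\Gamma'(t_{k+1})\rangle=0.
\]
If $t_*$ were positive, the limit of this identity would be $4t_*^3=0$. So $t_*=0$, and therefore $t_{k+1}/t_k\to1$. Hence $\log t_k$ tends to $-\infty$ with increments tending to zero, and $\sin\log t_k$ accumulates at every point of $[-1,1]$. The iterates do not converge.

\section{Conclusion}\label{sec:conclusion}

The convergence of iADMM follows from one summed descent inequality, a bound on the residuals, and a K{\L} argument on tail sums. Inertia and relaxation enter that argument only through an error of order $d_k^2$, which a square root absorbs. As a result, global convergence holds for all the parameters for which \cite{HPG} obtains subsequential convergence, as long as the K{\L} hypothesis takes the constraint into account.

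\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 531--547 (2005)

\bibitem{AB} H. Attouch, J. Bolte: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116, 5--16 (2009)

\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont, A. Soubeyran: Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-{\L}ojasiewicz inequality. Math. Oper. Res. 35, 438--457 (2010)

\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. 137, 91--129 (2013)

\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, M. Shiota: Clarke subgradients of stratifiable functions. SIAM J. Optim. 18, 556--572 (2007)

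\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. 146, 459--494 (2014)

\bibitem{BN} R. I. Bo\c{t}, D.-K. Nguyen: The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. Math. Oper. Res. 45, 682--712 (2020)

\bibitem{FS} E. Feireisl, F. Simondon: Convergence for semilinear degenerate parabolic equations in several space dimensions. J. Dynam. Differential Equations 12, 647--673 (2000)

\bibitem{HP} L. T. K. Hien, D. Papadimitriou: An inertial ADMM for a class of nonconvex composite optimization with nonlinear coupling constraints. arXiv:2212.11336

\bibitem{HPG} L. T. K. Hien, D. N. Phan, N. Gillis: Inertial alternating direction method of multipliers for non-convex non-smooth optimization. arXiv:2102.05433

\bibitem{Titan} L. T. K. Hien, D. N. Phan, N. Gillis: An inertial block majorization minimization framework for nonsmooth nonconvex optimization. J. Mach. Learn. Res. 24 (2023)

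\bibitem{JLL} C. Josz, L. Lai, X. Li: Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331

\bibitem{LP15} G. Li, T. K. Pong: Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. 25, 2434--2460 (2015)

\bibitem{LP18} G. Li, T. K. Pong: Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. 18, 1199--1232 (2018)

\bibitem{LYCM} H. Lin, J. Yang, S. Chen, S. Ma: Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172

\bibitem{iPiano} P. Ochs, Y. Chen, T. Brox, T. Pock: iPiano: inertial proximal algorithm for nonconvex optimization. SIAM J. Imaging Sci. 7, 1388--1419 (2014)

\bibitem{RHL} M. Razaviyayn, M. Hong, Z.-Q. Luo: A unified convergence analysis of block successive minimization methods for nonsmooth optimization. SIAM J. Optim. 23, 1126--1153 (2013)

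\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets: Variational Analysis. Springer (1998)

\bibitem{WYZ} Y. Wang, W. Yin, J. Zeng: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. 78, 29--63 (2019)

\end{thebibliography}

\appendix

\section{Preliminaries of nonsmooth analysis}\label{app:pre}

Let $\phi$ be proper and lower semicontinuous, and let $p\in\dom\phi$.

\begin{definition}
A vector $v$ is a Fr\'echet subgradient of $\phi$ at $p$ if $\phi(q)\ge\phi(p)+\langle v,q-p\rangle+o(\|q-p\|)$. The set $\partial\phi(p)$ consists of the limits of Fr\'echet subgradients at points $q\to p$ with $\phi(q)\to\phi(p)$. The point $p$ is critical if $0\in\partial\phi(p)$.
\end{definition}

Minimizers are critical, and adding a $C^1$ function shifts $\partial\phi$ by its gradient \cite[Theorem~10.1 and Exercise~8.8]{RW}. In particular,
\begin{equation}\label{dL}
\partial\mL(z)=\big(\partial F(x)+\mA^*(\omega+\beta r)\big)\times\{\nabla h(y)+\mB^*(\omega+\beta r)\}\times\{r\}.
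\end{equation}

\begin{definition}\label{def:KL}
The function $\phi$ has the K{\L} property at $p^*\in\dom\partial\phi$ if there are an open ball $U$ centered at $p^*$, a number $\varsigma>0$, and a continuous concave function $\Upsilon$ on $[0,\varsigma)$, with $\Upsilon(0)=0$ and with a positive continuous derivative on $(0,\varsigma)$, such that
\[
\Upsilon'\big(\phi(p)-\phi(p^*)\big)\dist(0,\partial\phi(p))\ge1
\quad\text{whenever }p\in U\text{ and }0<\phi(p)-\phi(p^*)<\varsigma .
\]
We call $\Upsilon$ a desingularizing function.
\end{definition}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:descent}}

Let $k\ge1$, and put
\[
X_k=\sum_i\eta_i\|\Delta x_i^k\|^2,\qquad Y_k=\|\Delta y^k\|^2,\qquad
W_k=\frac{\|\mB^*\Delta\omega^k\|^2}{\alpha\beta\sigma_\mB(1-\rho)} .
\]

\emph{The primal steps.} Let $\ell$ be $\mL$ as a function of the block being updated. Expanding the squares shows that, up to a constant, the objective in \eqref{xup} or \eqref{yup} is $\ell+e+E$, where
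\begin{align}
&\text{for }x_i:&& e=e_i(\cdot,x^{k,i-1}),&&
E(t)=\tfrac\beta2\big\langle t-\bar x_i^k,(\kappa_i\mathcal I-\mA_i^*\mA_i)(t-\bar x_i^k)\big\rangle,\label{split}\\
&\text{for }y:&& e=0,&&
E(t)=h(\hat y^k)+\langle\nabla h(\hat y^k),t-\hat y^k\rangle+\tfrac{L_h}2\|t-\hat y^k\|^2-h(t).\notag
\end{align}
Denote the current, extrapolated and new values of the block by $t$, $\bar t$ and $t^+$. Then $e\ge0=e(t)$. The function $E$ is convex and vanishes with its gradient at $\bar t$, so $E\ge0$. Comparing the minimizer $t^+$ with $t$ gives
\begin{equation}\label{compare}
\ell(t^+)-\ell(t)\le E(t)-E(t^+)-\tfrac{M}2\|t^+-t\|^2 .
\end{equation}
This always holds with $M=0$, and it holds with $M>0$ if the objective is $M$-strongly convex.

In the two convex rows of the table, take $M=\beta\kappa_i$ and $M=L_h$, respectively. In both, $E(t)-E(t^+)\le E(t)\le\frac M2\|t-\bar t\|^2$.

In the general row for $x_i$, take $M=0$ and use that $E$ is $m_i$-strongly convex. In the general row for $y$, take $M=m_y$ and use that $E$ is convex. With $m=m_i$ or $m_y$, the right side of \eqref{compare} is then at most
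\[
\|\nabla E(t)\|\,\|t^+-t\|-\frac m2\|t^+-t\|^2
\le\frac{\|\nabla E(t)\|^2}{2\nu m}-\frac{(1-\nu)m}2\|t^+-t\|^2 .
\]
Here $\|\nabla E(t)\|$ is at most $\beta\kappa_i\|t-\bar t\|$ for $x_i$, and at most $2L_h\|t-\bar t\|$ for $y$. Without extrapolation the gradient term is absent, and $\nu=0$ is allowed.

Thus, in every row, updating a block $v\in\{x_1,\dots,x_s,y\}$ increases $\mL$ by at most $\gamma^k\|\Delta v^k\|^2-\eta\|\Delta v^{k+1}\|^2$. The step \eqref{wup} increases $\mL$ by $\|\Delta\omega^{k+1}\|^2/(\alpha\beta)\le(1-\rho)W_{k+1}$. Altogether,
\begin{equation}\label{primal}
\mL^{k+1}+X_{k+1}+\eta_yY_{k+1}\le\mL^k+C_xX_k+\gamma_y^kY_k+(1-\rho)W_{k+1}.
\end{equation}

\emph{The multiplier.} By \eqref{wup}, the optimality condition of \eqref{yup} reads
\begin{equation}\label{yopt}
\mB^*\omega^{k+1}=(1-\alpha)\mB^*\omega^k-\alpha\big(\nabla h(\hat y^k)+L_h(y^{k+1}-\hat y^k)\big).
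\end{equation}
Subtracting the same identity for $k-1$ gives
\[
\|\mB^*\Delta\omega^{k+1}\|\le\rho\|\mB^*\Delta\omega^k\|+\alpha L_h\|\Delta y^{k+1}\|+2\alpha L_h\|\Delta\hat y^k\|.
\]
Square this, using Jensen's inequality with the weights $\rho$, $(1-\rho)/3$ and $2(1-\rho)/3$. Since $\Delta\hat y^k=(1+\delta_k)\Delta y^k-\delta_{k-1}\Delta y^{k-1}$, we have $2\|\Delta\hat y^k\|^2\le\bar\delta_kY_k+4\delta_{k-1}^2Y_{k-1}$. Therefore
\begin{equation}\label{dual}
W_{k+1}\le\rho W_k+\theta\big(Y_{k+1}+\bar\delta_kY_k+4\delta_{k-1}^2Y_{k-1}\big).
\end{equation}

\emph{Summation.} As $\eta_y=\theta+\mu$, we can fix $\tau>1$ with $\eta_y>\tau\theta+\tau(C_1+C_2)\mu$. Add $\tau$ times \eqref{dual} to \eqref{primal} and use \eqref{param}:
\begin{multline*}
\mL^{k+1}+X_{k+1}+(\eta_y-\tau\theta)Y_{k+1}+(\tau-1+\rho)W_{k+1}\\
\le\mL^k+C_xX_k+\tau\mu(C_1Y_k+C_2Y_{k-1})+\tau\rho W_k .
\end{multline*}
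For each of $X$, $Y$ and $W$, the coefficient on the left exceeds the sum of the coefficients on the right. Moreover, $X_j+Y_j+W_j$ lies between two fixed positive multiples of $\|\Delta z^j\|^2$. Summing over the iterations $k,\dots,N-1$, with $k\ge2$, therefore gives
\[
\mL^N+2c\sum_{j=k+1}^N\|\Delta z^j\|^2\le\mL^k+C'd_k^2
\]
for some constants $c,C'>0$. Since $\sum_{j=k}^Nd_j^2\le2d_k^2+2\sum_{j=k+1}^N\|\Delta z^j\|^2$, this proves \eqref{descent} with $C=C'+2c$. \qed

\subsection{Proof of Proposition~\ref{prop:residual}}

We have $r^{k+1}=\Delta\omega^{k+1}/(\alpha\beta)=O(d_{k+1})$. Because $\zeta_i^k$ and $L_h\delta_k$ are bounded, the vectors $x^{k+1}-x^{k,i-1}$, $x^{k+1}-\bar x^{k,i-1}$ and $L_h(y^{k+1}-\hat y^k)$ are also $O(d_{k+1})$. So \eqref{yopt} gives $\nabla h(y^{k+1})+\mB^*\omega^{k+1}=O(d_{k+1})$. Likewise, the optimality condition of \eqref{xup} says that $\partial\big(u_i(\cdot,x^{k,i-1})+g_i\big)(x_i^{k+1})$ contains
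\[
-\mA_i^*\big(\omega^k+\beta(\mA\bar x^{k,i-1}+\mB y^k-b)\big)-\kappa_i\beta(x_i^{k+1}-\bar x_i^k)
=-\mA_i^*\omega^{k+1}+O(d_{k+1}).
\]
Apply Assumption~\ref{as:sub} with $x=x^{k+1}$ and $x'=x^{k,i-1}$, and then Assumption~\ref{as:problem}(iii). \qed

\subsection{Proof of Proposition~\ref{prop:KL}}

Take $U,\varsigma,\Upsilon$ from Definition~\ref{def:KL}, and set
\[
T_k=\frac c2\sum_{j\ge k}d_j^2,\qquad \psi(t)=K\Upsilon(t)+2\sqrt{Kt}.
\]
The tails $T_k$ are finite and decrease to $0$. If one of them vanishes there is nothing to prove, so assume that all are positive. Consider only $k$ so large that the hypotheses hold and that $T_k$ and $\phi(p^k)-\phi(p^*)$ are less than $\varsigma$.

Suppose $p^k\in U$. If $T_k\le Kd_k^2$, then $d_k\sqrt{K/T_k}\ge1$. Otherwise $\phi(p^k)-\phi(p^*)\ge2T_k-Kd_k^2>T_k$, and the K{\L} inequality gives $Kd_k\Upsilon'(T_k)\ge1$, since $\Upsilon'$ is nonincreasing. In both cases $d_k\psi'(T_k)\ge1$. By concavity of $\psi$,
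\begin{equation}\label{telescope}
\frac c2d_k\le\psi'(T_k)\,\frac c2d_k^2=\psi'(T_k)(T_k-T_{k+1})\le\psi(T_k)-\psi(T_{k+1}).
\end{equation}

If $N>n$ and $p^k\in U$ for all $n<k<N$, it follows that
\[
\|p^N-p^*\|\le\|p^n-p^*\|+\frac{2K}c\psi(T_{n+1})+K\sup_{j>n}d_j .
\]
Since $p^*$ is a limit point, we can choose a large $n$ for which the right side is less than the radius of $U$. By induction, $p^N\in U$ for all $N>n$. Hence \eqref{telescope} holds for all $k>n$, and $\sum_kd_k<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}

In \eqref{descent}, let $N\to\infty$ along a subsequence with $z^N\to z^*$. By lower semicontinuity, $\mL(z^*)$ is finite and
\begin{equation}\label{tail}
c\sum_{j\ge k}d_j^2\le\mL^k-\mL(z^*)+Cd_k^2\qquad(k\ge2).
\end{equation}
Thus $d_k\to0$, and Proposition~\ref{prop:residual} gives $\mA x^*+\mB y^*=b$ and $\nabla h(y^*)+\mB^*\omega^*=0$.

Now let $k\to\infty$ along a subsequence with $z^{k+1}\to z^*$. The data $(x^{k,i-1},\bar x_i^k,y^k,\omega^k)$ of \eqref{xup} tend to $(x^*,x_i^*,y^*,\omega^*)$. The objective of \eqref{xup} is $g_i(t)$ plus a continuous function of $t$ and the data. Write $g_i+G_i$ for this objective at the limiting data. Then, for every $t$,
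\begin{equation}\label{limit}
g_i(x_i^*)\le\liminf g_i(x_i^{k+1})\le\limsup g_i(x_i^{k+1})\le g_i(t)+G_i(t)-G_i(x_i^*).
\end{equation}
So $x_i^*$ minimizes $g_i+G_i$. By \eqref{split} and Assumption~\ref{as:surrogate}, this function equals $\mL((t,x^*_{\ne i}),y^*,\omega^*)+o(\|t-x_i^*\|)$ up to a constant. Hence $0\in\partial_{x_i}\mL(z^*)$ for each $i$. Assumption~\ref{as:problem}(iii) and \eqref{dL} now give $0\in\partial\mL(z^*)$.

Taking $t=x_i^*$ in \eqref{limit} shows that $\mL^{k+1}\to\mL(z^*)$ along the subsequence. Starting \eqref{descent} at these indices gives $\limsup_N\mL^N\le\mL(z^*)$ for the whole sequence, while \eqref{tail} gives $\liminf_N\mL^N\ge\mL(z^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

By Theorem~\ref{thm:sub}, $z^*$ is critical and $\mL^k\to\mL(z^*)$. Since $\|\Delta z^k\|\le d_k$, it remains to prove $\sum_kd_k<\infty$.

\emph{Case (b).} Proposition~\ref{prop:residual} and \eqref{dL} give $\dist(0,\partial\mL(z^k))=O(d_k)$. In view of \eqref{tail}, Proposition~\ref{prop:KL} applies with $\phi=\mL$ and $p^k=z^k$.

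\emph{Case (a).} Let $\mB^\dagger=\mB^*(\mB\mB^*)^{-1}$. For feasible $(x,y)$, for $\xi\in\partial F(x)$ and for any $\omega$,
\begin{equation}\label{dPhi}
(\xi+\mA^*\omega,\ \nabla h(y)+\mB^*\omega)\in\partial\Phi(x,y).
\end{equation}
For a Fr\'echet subgradient $\xi$, this holds because $\mL(\cdot,\cdot,\omega)\le\Phi$ with equality at $(x,y)$. The general case follows by taking limits along the feasible points $(x',y-\mB^\dagger\mA(x'-x))$, where $x'\to x$ and $F(x')\to F(x)$.

The points $p^k=(x^k,y^k-\mB^\dagger r^k)$ are feasible, and $p^*=(x^*,y^*)$ is one of their limit points. Since $r^k=\Delta\omega^k/(\alpha\beta)$, we have $\|\Delta p^k\|=O(d_k)$. Proposition~\ref{prop:residual}, \eqref{dPhi} and the Lipschitz continuity of $\nabla h$ give $\dist(0,\partial\Phi(p^k))=O(d_k)$ and
\[
\mL^k-\Phi(p^k)=\langle\nabla h(y^k)+\mB^*\omega^k,\mB^\dagger r^k\rangle+O(\|r^k\|^2)=O(d_k^2).
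\]
As $\Phi(p^*)=\mL(z^*)$, it follows that $\Phi(p^k)\to\Phi(p^*)$, and that \eqref{tail} holds, for a larger $C$, with $\Phi(p^k)-\Phi(p^*)$ in place of $\mL^k-\mL(z^*)$. Proposition~\ref{prop:KL} applies with $\phi=\Phi$. \qed

\end{document}
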